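# ESTIMATION OF NONLINEAR FUNCTIONALS OF A POISSON INTENSITY UNDER CONTROLLED EXPOSURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson random measure on $[0,1]^d$ is observed with a total exposure $n$, which the statistician distributes over the cube in stages. The unknown intensity is bounded and has known Hölder smoothness $\beta$. We estimate functionals that have smoothness $s>1$ in the uniform norm. All such functionals admit estimates that are asymptotically efficient for quadratic loss, uniformly over the Hölder class, if and only if $\beta\ge d/4$ and $s>1+d/(2\beta)$. For $\beta<d/4$ and $s\ge4$, the largest minimax error among functionals of bounded norm has the exact order $(n\sqrt{\log n})^{-4\beta/(4\beta+d)}$. Three stages suffice. With one stage, an infinitely smooth functional may admit no better power of $n$ than the intensity itself.

## 1. Introduction

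The information bound for a differentiable functional of an unknown density is due to Levit [14]. Hasminskii and Ibragimov [9] attained it by adding a linear correction to the value of the functional at a preliminary estimate. Khasminskii [11] carried this method over to Poisson processes.

**Theorem 1.1** ([11]). *Suppose that $n$ independent Poisson processes on an interval have a common bounded intensity $S$ of Hölder smoothness $\beta$. Let $\Phi$ have a bounded Fréchet derivative in $L_2$ which is Hölder of order $\gamma\le 1$, where $\gamma>1/(2\beta)$. Then there are estimates $\Phi_n$ for which $\sqrt n(\Phi_n-\Phi(S))$ is asymptotically normal with the optimal variance*
$$\sigma_0^2(S)=\int\Phi'(S,x)^2S(x)\,dx .$$

The last section of [11] raises the cases of random measures and of smoother functionals, for which weaker assumptions on $S$ are expected. For Gaussian white noise, the balance between the two kinds of smoothness was studied in [10, 15]. For integral functionals of a density in dimension $d$, the critical smoothness is $d/4$, and below it the error is at least of order $n^{-4\beta/(4\beta+d)}$ [3, 4].

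Smoothness in $L_2$ is a strong requirement. Even $\int S^3$ fails it. Smoothness in the uniform norm is much weaker and is often easy to check. For smooth $\varphi$, a finite measure $\nu$ and intensities bounded away from zero, the functionals
$$\int\varphi(x,S(x))\,\nu(dx),\qquad \min_{u-u_0\in H_0^1}\int S|\nabla u|^2dx$$
are infinitely smooth in that norm. The first includes the entropy, integrals over surfaces and values at points. The second is the effective conductivity of a medium.

Smooth functionals on general Banach spaces are treated in [12, 13]. The leading term of the bounds there is the largest error of a linear functional of norm one. For the observations of Theorem 1.1 and the uniform norm, this error exceeds $n^{-1/2}$ in order, as the functional $S(x_0)$ shows.

This obstacle disappears if the statistician chooses where to observe. Optimal allocation for linear functionals goes back to Elfving [6], and Pastukhova and Khasminskii [17] considered the choice of design for differentiable functionals of a regression function. Here we find the exact conditions for efficient estimation under arbitrary sequential designs, for all functionals of smoothness $s>1$ in the uniform norm. Put
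$$\delta_n=(n\sqrt{\log n})^{-4\beta/(4\beta+d)},\qquad r_n=(\log n/n)^{\beta/(2\beta+d)}. \tag{1}$$
For a Hölder class of bounded intensities and quadratic loss we prove the following.

- The optimal variance is $\big(\int\sqrt S\,d|\Phi'(S)|\big)^2$. It can be attained uniformly, for every such functional, if and only if $\beta\ge d/4$ and $s>1+d/(2\beta)$ (Theorems 2.1 and 4.2).
- The largest minimax error among functionals of norm one lies between $c(n^{-1/2}+\delta_n+n^{-s\beta/(2\beta+d)})$ and $C(n^{-1/2}+\delta_n+r_n^s)$ (Theorems 3.4 and 4.1). The bounds differ only by a logarithmic factor in the last term, and they have the same order when $s\ge4$.
- With designs fixed in advance, some infinitely smooth functional has minimax error $n^{-\beta/(2\beta+d)+o(1)}$ (Theorem 4.3).

The logarithm in $\delta_n$ is a gain over the classical rate. It is the reason why efficient estimation is possible at the endpoint $\beta=d/4$.

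Our estimates follow the Taylor expansion scheme of [10, 11, 15], with independent samples obtained by thinning as in [11]. The work lies in choosing the exposure for the terms of second and third order. For the former we use Grothendieck's theorem and a combination of likelihood ratios. For the latter the exposure is learned from the data. The lower bound $\delta_n$ adapts ideas from the theory of query complexity [1, 2, 8, 20].

## 2. Statement of the problem and preliminaries

Let $D=[0,1]^d$, and let $\|f\|$ be the uniform norm. Fix $0\le b<1<B$, $L>0$ and $\beta=l+\alpha$, where $l\ge0$ is an integer and $0<\alpha\le1$. The class $\Sigma=\Sigma(\beta,L)$ consists of the functions $S$ with $b\le S\le B$ whose derivatives of order $l$ are Hölder of order $\alpha$ with constant $L$. We write
$$a=\beta/d .$$
The letters $c,C$ denote positive constants that depend only on the fixed parameters.

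**Model.** A *design* has a finite number of stages, which may depend on $n$. At stage $i$ the statistician chooses a finite measure $\mu_i$ on $D$, the *exposure*, using the earlier observations and independent auxiliary random variables. A Poisson random measure $X_i$ with mean $S\,d\mu_i$ is then observed. We require $\sum_i\mu_i(D)\le n$. In both models of [11] the exposure is a multiple of Lebesgue measure.

Let $U$ be the open neighbourhood of $\Sigma$ in $C(D)$ of some fixed radius. Write $s=k+\gamma$ with an integer $k\ge1$ and $0<\gamma\le1$. Let $\mathcal C^s$ be the Banach space of $k$ times Fréchet differentiable functionals on $U$ with finite norm
$$\|\Phi\|_s=\max_{0\le q\le k}\sup_{f\in U}\|\Phi^{(q)}(f)\|+\sup_{f\ne g\in U}\frac{\|\Phi^{(k)}(f)-\Phi^{(k)}(g)\|}{\|f-g\|^\gamma}.$$
Multilinear forms on $C(D)$ carry their operator norms. In particular, $\Phi'(S)$ is a signed measure. Put
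$$\sigma(S)=\int\sqrt S\,d|\Phi'(S)|,\qquad R_n(\Phi)=\inf\sup_{S\in\Sigma}\big(E(\Phi_n-\Phi(S))^2\big)^{1/2},$$
where the infimum is over all designs and estimates. If $\Phi'(S)$ has a density, then $\sigma(S)\le\sigma_0(S)$. We call a sequence of designs and estimates *asymptotically efficient* if
$$\limsup_{n\to\infty}\sup_{S\in\Sigma}\big[nE(\Phi_n-\Phi(S))^2-\sigma^2(S)\big]\le0. \tag{2}$$

Several independent experiments can be made in one stage. Indeed, observe under the exposure $\mu'+\mu''$ and retain each point $x$ with probability $\frac{d\mu'}{d(\mu'+\mu'')}(x)$. The retained and the discarded points are independent observations under $\mu'$ and $\mu''$.

Consider first a linear functional $\int S\,d\nu$, $\nu\neq0$. Take a continuous $w>0$ and the exposure $d\mu=Nw\,d|\nu|/\int w\,d|\nu|$. The statistic $\int\frac{d\nu}{d\mu}\,dX$ is unbiased, and its variance is
$$\frac1N\int w\,d|\nu|\int\frac Sw\,d|\nu| . \tag{3}$$
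For $w=1$ this is at most $B\,|\nu|(D)^2/N$. In particular, exposure $\tau$ at a point $x$ gives an unbiased *reading* of $S(x)$ with variance at most $B/\tau$.

For an arbitrary design put $X=\sum X_i$ and $\mu=\sum\mu_i$. The likelihood of a positive $S$, relative to the intensity $1$, is
$$p_S=\exp\Big(\int\log S\,dX-\int(S-1)\,d\mu\Big). \tag{4}$$
The number of points has all exponential moments, which justifies the differentiations under the expectation below.

Give the points of $X_i$ independent uniform times in $(i-1,i]$, and spend $\mu_i$ at a constant rate during this interval. Let $X^t$ and $\mu^t$ be the points and the exposure up to time $t$. For bounded $f$, the process $M_t(f)=\int f\,(dX^t-S\,d\mu^t)$ is a martingale, and
$$\langle M(f),M(g)\rangle_t=\int fgS\,d\mu^t .$$
We write $M(f)$ for its final value. The Bernstein inequality for martingales with bounded jumps gives
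$$P\Big(\sup_t|M_t(f)|>x\|f\|\Big)\le2\exp\Big(-\frac{x^2}{2Bn+x}\Big). \tag{5}$$

Definition (2) is justified by the following bound, whose proof is standard.

**Theorem 2.1.** *Let $\Phi\in\mathcal C^s$, and let $S_0\in\Sigma(\beta,L')$ with $L'<L$ and $b<S_0<B$. For every $\eta>0$ and all designs and estimates,*
$$\liminf_{n\to\infty}\sup_{S\in\Sigma,\ \|S-S_0\|<\eta}nE(\Phi_n-\Phi(S))^2\ge\sigma^2(S_0).$$

**Proof.** Take a smooth $g$ with $|g|\le\sqrt{S_0}$. For small $u_0$, the functions $S_u=S_0+ug$, $|u|\le u_0$, lie in the set under the supremum. By (4) the score is $M(g/S_u)$, so the Fisher information is
$$E\int \frac{g^2}{S_u}\,d\mu\le n(1+O(u_0)).$$
Let $\pi$ be a smooth prior density supported in $[-u_0,u_0]$, with finite Fisher information $I(\pi)$. By the van Trees inequality [7], the Bayes risk is at least
$$\frac{\big(\int\Phi'(S_u)g\;\pi(u)\,du\big)^2}{n(1+O(u_0))+I(\pi)} .$$
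Let $n\to\infty$ and then $u_0\to0$. The supremum of $\Phi'(S_0)g$ over the admissible $g$ is $\sigma(S_0)$. □

## 3. Asymptotically efficient estimates

### 3.1. Estimation of the intensity

Divide $D$ into $2^{jd}$ equal cubes. Let $P_j$ be the continuous piecewise polynomial interpolation of degree $l+1$ in each variable, with equally spaced nodes. Denote its set of nodes by $G_j$ and its range by $V_j$. Both increase with $j$, and $m_j=|G_j|=\dim V_j\asymp2^{jd}$. We have
$$\|P_jf\|\le C\max_{G_j}|f|,\qquad \|S-P_jS\|\le Cm_j^{-a}\quad(S\in\Sigma), \tag{6}$$
the second inequality by Taylor's formula.

Given a large $N$, choose $j_0$ with $m_{j_0}\asymp(N/\log N)^{1/(2a+1)}$. Read $S$ at each node of $G_{j_0}$ with exposure $N/m_{j_0}$, and let $\widehat S\in V_{j_0}$ interpolate the readings.

**Lemma 3.1.** *There is $C_0$ such that $P(\|\widehat S-S\|>C_0r_N)\le N^{-2}$ for all $S\in\Sigma$.*

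**Proof.** By the Bernstein inequality, with probability at least $1-N^{-2}$ all the readings have errors at most $C(m_{j_0}\log N/N)^{1/2}$. This quantity and $m_{j_0}^{-a}$ are both of order $r_N$. Apply (6). □

In the next two subsections $\widehat S$ is a known continuous function and $h=S-\widehat S$. Thus a reading of $S(x)$ is also a reading of $h(x)$.

### 3.2. Estimation of multilinear forms

A form that is bounded in the uniform norm may depend mostly on a few coordinates of one argument, and the other arguments may determine which coordinates these are. We locate them with a preliminary sample. The noiseless counterpart of this problem is studied in [1, 5].

**Lemma 3.2.** *Let $D_1,\dots,D_q$ be finite subsets of $D$, and let $T$ be a $q$-linear form on $\mathbb R^{D_1}\times\dots\times\mathbb R^{D_q}$ with $|T(y_1,\dots,y_q)|\le\prod_i\|y_i\|_\infty$. Put $v_i^2=B|D_i|/N$, and suppose that $\|h\|\le\min_iv_i$. There are a two-stage design of exposure $3qN$ and an unbiased estimate of $T(h|_{D_1},\dots,h|_{D_q})$ with variance at most*
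$$\frac{C_qB}{N}\sum_{i=1}^q\prod_{j\ne i}v_j^2 .$$
*The exposure of the first stage depends neither on $T$ nor on $\widehat S$.*

**Proof.** Let $\epsilon_1,\dots,\epsilon_q$ be vectors of independent random signs. For $x\in D_i$ define
$$W_{i,x}(y)^2=E_\epsilon\,T(y_1+v_1\epsilon_1,\dots,e_x,\dots,y_q+v_q\epsilon_q)^2 ,$$
with the unit vector $e_x$ in place $i$. This function of $y$ is either identically zero or everywhere positive. We may assume $T\ne0$, and we omit the indices of the first kind from the ratios below. Write $W_{i,x}$ for the value at $y_j=h|_{D_j}$.

Bonami's inequality [16, Chap. 9] implies that a polynomial $Y$ of degree at most $q-1$ in random signs satisfies $(EY^2)^{1/2}\le3^{q-1}E|Y|$. Since $\|y_j+v_j\epsilon_j\|_\infty\le2v_j$, we obtain
$$\sum_xW_{i,x}\le3^{q-1}E_\epsilon\sum_x|T(\dots,e_x,\dots)|\le6^{q-1}\prod_{j\ne i}v_j . \tag{7}$$

At the first stage read $h$ on each $D_j$, independently, with exposure $N/|D_j|$ per point. This gives vectors $\widehat y_j$ with independent unbiased coordinates of variance at most $v_j^2$. Put $\widehat W_{i,x}=W_{i,x}(\widehat y)$. We claim that
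$$E(\widehat W_{i,x}/W_{i,x})^2\le4^{q-1},\qquad E(W_{i,x}/\widehat W_{i,x})^2\le4^{q-1}. \tag{8}$$

As a function of one argument $y_j$, $j\ne i$, we have
$$W_{i,x}(y)^2=|Ay_j|^2+v_j^2\|A\|_{HS}^2 .$$
Here $A$ is a linear map into a Euclidean space, determined by the other arguments, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The variable $Z=|A(\widehat y_j-y_j)|/(v_j\|A\|_{HS})$ satisfies $EZ^2\le1$, conditionally on the other arguments. Replacing $y_j$ by $\widehat y_j$ changes $W_{i,x}(y)$ by at most $Zv_j\|A\|_{HS}$, while both values are at least $v_j\|A\|_{HS}$. Hence the ratio of the two values, in either order, is at most $1+Z$. Replacing the arguments one after another proves (8).

At the second stage read $h$ at $x\in D_i$ with exposure
$$\frac N{|D_i|}+\frac{N\widehat W_{i,x}}{\sum_{x'}\widehat W_{i,x'}},$$
independently for each $i$, and substitute the readings into $T$. Given the first stage, this estimate is unbiased. Each reading on $D_j$ has variance at most $v_j^2$. Therefore the derivative of the estimate with respect to the reading at $x\in D_i$ has second moment at most $W_{i,x}^2$. By the Efron–Stein inequality, the conditional variance is at most
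$$\frac BN\sum_i\Big(\sum_x\widehat W_{i,x}\Big)\Big(\sum_x\frac{W_{i,x}^2}{\widehat W_{i,x}}\Big).$$
By (8) and Minkowski's inequality, each bracket has $L_2$ norm at most $2^{q-1}\sum_xW_{i,x}$. The Cauchy–Schwarz inequality and (7) finish the proof. □

### 3.3. Estimation of quadratic forms

To estimate $\langle Kh,h\rangle$, we can first estimate $Kh$ by a function $g$ and then use (3) for $\langle g,h\rangle$. The cost of the second step depends on the $L_1$ norm of $g$. A likelihood ratio is nonnegative and can have mean close to one even when its variance is a power of $N$. We use this to construct $g$ with a smaller $L_1$ bound than the linear estimate provides.

**Lemma 3.3.** *Let $\lambda$ be a probability measure on $D$. Let $K$ be a self-adjoint operator of finite rank in $L_2(\lambda)$ with $\|K\|\le1$ and $\|K\|_{HS}^2\le m$. Suppose that $\|h\|\le N^{-\kappa}$, where $0<\kappa<1/2$. For $N\ge N_0(\kappa,B)$, the value $\langle Kh,h\rangle_\lambda$ can be estimated*

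*(a) in one stage of exposure $2N$, with mean squared error at most $C(N^{-1-2\kappa}+m/N^2)$;*

*(b) if $m\ge N$, in two stages of total exposure at most $6N$, with mean squared error at most*
$$C\Big(\frac m{N^2\log N}+N^{-\kappa}\|Kh\|_\lambda^4\Big).$$

*Here $C$ depends only on $\kappa$ and $B$.*

**Proof.** (a) Write $K=\sum_ik_i\,e_i\otimes e_i$ with orthonormal $e_i$. Observe $X$ under the exposure $N\lambda$, and put
$$\xi_i=N^{-1}\int e_i\,dX-\int e_i\widehat S\,d\lambda .$$
Let $(\xi_i')$ be an independent copy. The covariance matrix of $(\xi_i)$ is at most $B/N$ times the identity. Hence $\sum k_i\xi_i\xi_i'$ is unbiased, with variance at most $2B\|Kh\|_\lambda^2/N+B^2m/N^2$.

(b) **Step 1. Change of measure.** Let $K(x,y)$ be the kernel of $K$. Let $w(x)$ be the probability density with respect to $\lambda$ that is proportional to $1+\|K(x,\cdot)\|_\lambda^2/m$. The factor of proportionality is at least $1/2$. Replace $\lambda$ by $w\lambda$ and $K(x,y)$ by $K(x,y)/(w(x)w(y))$. The quadratic form is unchanged, $\|Kh\|_\lambda^2$ is at most doubled, and now
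$$\|K\|\le2,\qquad\int K(x,y)^2\lambda(dy)\le2m\quad\text{for all }x. \tag{9}$$

Put $\varepsilon=\kappa/6$, $J=\lceil2/\varepsilon\rceil$, $p=J+3$, and
$$v=\sqrt{m/N},\qquad t^2=\frac{\varepsilon\log N}{2^{p+1}J^2B},\qquad\vartheta=\frac tv .$$
Then $v\ge1$, and $t\ge1$ for large $N$. The first term of the required bound is of order $1/(N\vartheta^2)$.

**Step 2. Large values of the kernel.** Let $K_1$ have the kernel $K\,\mathbf 1\{|K|\le N/(J\vartheta)\}$, and let $K_2=K-K_1$. By (9),
$$\int|K_2(x,y)|\,\lambda(dy)\le2Jvt\quad\text{for all }x .$$
The kernel $K_2$ is symmetric, so the Schur test applies, and
$$\|K_1\|\le Cvt,\qquad\sup_x|K_2h(x)|\le CvtN^{-\kappa}. \tag{10}$$

Draw $\lceil N^{1-2\kappa}\rceil$ independent pairs $(x,y)$ from the law proportional to $|K_2|\,d\lambda\,d\lambda$. For each pair read $h(x)$ and $h(y)$ independently, with exposure $N^{2\kappa}$. Average the products of the two readings, multiplied by $\operatorname{sign}K_2(x,y)\iint|K_2|$. This uses exposure at most $4N$ and gives an unbiased estimate of $\langle K_2h,h\rangle_\lambda$. Each reading has second moment at most $CN^{-2\kappa}$, so the variance is at most
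$$Cv^2t^2N^{-1-2\kappa}\le C/(N\vartheta^2).$$

**Step 3. Likelihood ratios.** In the same stage observe $X$ under the exposure $N\lambda$. Put $f_x=\vartheta K_1(x,\cdot)/N$. For $0\le j\le J$ define
$$\Lambda_j(x)=\exp\Big(-jN\int f_x\widehat S\,d\lambda\Big)\prod_{y\in X}(1+jf_x(y)),$$
where points are counted with multiplicity. We have $|jf_x|\le1$, so $\Lambda_j\ge0$. Also $N\int f_x^2\,d\lambda\le2t^2$.

Let $u=\vartheta K_1h$. We use the formula $E\prod_{y\in X}(1+f(y))=\exp(N\int fS\,d\lambda)$ and the inequality $(1+z)^p\le1+pz+2^pz^2$ for $|z|\le1$. They give
$$E\Lambda_j(x)=e^{ju(x)},\qquad E\Lambda_j(x)^p\le e^{pju(x)}N^\varepsilon, \tag{11}$$
$$\operatorname{Cov}(\Lambda_j(x),\Lambda_j(x'))=e^{ju(x)+ju(x')}\big(e^{\Gamma(x,x')}-1\big),$$
where $\Gamma(x,x')=j^2N\int f_xf_{x'}S\,d\lambda$.

The kernel $\Gamma$ is positive semidefinite, and $\Gamma(x,x)\le\varepsilon\log N$. By (10), its operator norm is at most $C\vartheta^2\|K_1\|^2/N\le Ct^4/N$. Pointwise multiplication by a positive semidefinite kernel increases an operator norm by a factor of at most the supremum of the diagonal of that kernel. Expanding the exponential, we see that $e^\Gamma-1$ has operator norm at most $Ct^4N^{\varepsilon-1}$.

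Consider the set $F=\{x:|Kh(x)|\le vN^{-\varepsilon}\}$, which is used only in the analysis. By (10), $|u|\le N^{-\varepsilon/2}$ on $F$ for large $N$. Thus, for every bounded function $\phi$,
$$\operatorname{Var}\int_F\phi\Lambda_j\,d\lambda\le Ct^4N^{\varepsilon-1}\|\phi\|^2. \tag{12}$$

**Step 4. Estimation of $K_1h$.** Choose $c_0,\dots,c_J$ so that $\sum_jc_je^{jz}=z+O(|z|^{J+1})$ as $z\to0$. These numbers solve a Vandermonde system. Put
$$g_0=\vartheta^{-1}\sum_jc_j\Lambda_j ,$$
and let $g$ be $g_0$ truncated to $[-vN^\varepsilon,vN^\varepsilon]$. For $x\in F$, (11) gives
$$|Eg_0(x)-K_1h(x)|\le\frac{Cv}N,\qquad E(g(x)-g_0(x))^2\le\frac{E|g_0(x)|^p}{(vN^\varepsilon)^{p-2}}\le\frac{Cv^2}{N^2}. \tag{13}$$

By Chebyshev's inequality, $\lambda(F^c)\le N^{2\varepsilon}\|Kh\|_\lambda^2/v^2$ and $\int_{F^c}|Kh|\,d\lambda\le N^\varepsilon\|Kh\|_\lambda^2/v$. Together with (10), this yields
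$$\int_{F^c}(|g|+|K_1h|)\,d\lambda\le CN^{3\varepsilon}\|Kh\|_\lambda^2. \tag{14}$$
From (13), (14) and (12) with $\phi=h$ we obtain
$$E\langle g-K_1h,h\rangle_\lambda^2\le\frac C{N\vartheta^2}+CN^{-\kappa}\|Kh\|_\lambda^4 .$$

Further, $|g|\le\vartheta^{-1}\sum|c_j|\Lambda_j$, and the right side of (14) is at most $CN^{3\varepsilon-2\kappa}\le C/\vartheta$. Hence (11) and (12) with $\phi=1$ give
$$E\Big(\int|g|\,d\lambda\Big)^2\le C/\vartheta^2 .$$

At the second stage estimate $\langle g,h\rangle_\lambda$ by the linear statistic in (3), with $\nu=g\lambda$, weight one and exposure $N$. Its expected conditional variance is at most $C/(N\vartheta^2)$. Adding the estimate from Step 2 proves (b). □

### 3.4. Estimation of the functional

**Theorem 3.4.** *Let $\beta>0$ and $s>1$.*

*(i) For large $n$ and $\|\Phi\|_s\le1$, there are a three-stage design and an estimate such that*
$$\sup_{S\in\Sigma}\big(E(\Phi_n-\Phi(S))^2\big)^{1/2}\le C(n^{-1/2}+\delta_n+r_n^s).$$

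*(ii) If $\beta\ge d/4$ and $s>1+d/(2\beta)$, then every $\Phi\in\mathcal C^s$ admits asymptotically efficient three-stage designs and estimates. For these, $\sqrt n(\Phi_n-\Phi(S))$ converges in law to $\mathcal N(0,\sigma^2(S))$ for each $S\in\Sigma$. If $\beta>d/4$, two stages suffice.*

**Proof.** We may assume that $\|\Phi\|_s\le1$. The number $N\le n$ will be chosen at the end.

**Step 1. Expansion.** At the first stage construct $\widehat S$ as in Lemma 3.1, and put $r=C_0r_N$. If $\widehat S\notin U$, set $\Phi_n=0$. The final estimate will be truncated to $[-2,2]$, so the event $\|h\|>r$ adds at most $CN^{-2}$ to the mean squared error. From now on we condition on a value of $\widehat S$ with $\|h\|\le r$. There are countably many possible values, so the choices below raise no question of measurability.

Let $T_q=\Phi^{(q)}(\widehat S)/q!$ if $q\le k$, and $T_q=0$ otherwise. Taylor's formula gives
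$$\Phi(S)=\Phi(\widehat S)+\Phi'(\widehat S)h+T_2(h,h)+T_3(h,h,h)+O(r^s+r^4). \tag{15}$$
By (1), $r^4=o(\delta_N)$.

**Step 2. The cubic term.** Put $\Delta_{j_0}=P_{j_0}$ and $\Delta_j=P_j-P_{j-1}$ for $j>j_0$. Then $h=\sum_{j\ge j_0}\Delta_jh$. Since $\widehat S\in V_{j_0}$, (6) gives $\|\Delta_jh\|\le Cm_j^{-a}$.

Fix $\eta>0$ so small that
$$\frac2{4a+1}+\eta<1+\frac1{2a+1}. \tag{16}$$
We use a hyperbolic truncation, as in [19]. Of the terms $T_3(\Delta_ih,\Delta_jh,\Delta_{j'}h)$ keep those with
$$m_im_jm_{j'}\le N^{4/(4a+1)+\eta}.$$
There are $O(\log^3N)$ of them. The sum of the others is $O(N^{-4a/(4a+1)-a\eta}\log^2N)=o(\delta_N)$.

Each kept term is a trilinear form of norm at most $C$ in the restrictions of $h$ to $G_i,G_j,G_{j'}$. Apply Lemma 3.2 with $N'=N/\log^3N$ in place of $N$. Its hypothesis holds because $r^2\asymp m_{j_0}\log N/N$. The variance for one term is at most
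$$C(N')^{-3}N^{4/(4a+1)+\eta}/m_{j_0}.$$
Up to logarithms, $\delta_N^2$ equals $N^{-2+2/(4a+1)}$. By (16), the variance is smaller than this by a power of $N$.

So $T_3(h,h,h)$ is estimated with mean squared error $o(\delta_N^2)$ and exposure $CN$. The first stage of Lemma 3.2 is run together with the construction of $\widehat S$, so this takes two stages in all.

**Step 3. The quadratic term.** Grothendieck's theorem [18, Sec. 2] states that for every bounded bilinear form $T$ on $C(D)$ there are probability measures $\lambda_1,\lambda_2$ with
$$|T(f,g)|\le K_G\|T\|\,\|f\|_{L_2(\lambda_1)}\|g\|_{L_2(\lambda_2)},$$
where $K_G$ is an absolute constant. Apply it to $T_2$, and put $\lambda=(\lambda_1+\lambda_2)/2$. Then $T_2(f,g)=\langle Af,g\rangle_\lambda$ for a self-adjoint operator $A$ with $\|A\|\le C$.

Let $Q_j$ be the orthogonal projection in $L_2(\lambda)$ onto the complement of $V_j$. By (6), $\|Q_jh\|_\lambda\le Cm_j^{-a}$ for $j\ge j_0$. Choose $j_0\le i\le j$ with
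$$m_j\asymp(N^2\log N)^{1/(4a+1)},\qquad m_i\asymp m_j/\log N .$$
Then
$$\delta_N^2\asymp m_j^{-4a}\asymp\frac{m_j}{N^2\log N}\asymp\frac{m_i}{N^2}.$$
Write $A=A_0+A_1+Q_jAQ_j$, where
$$A_0=A-Q_iAQ_i,\qquad A_1=Q_iAQ_i-Q_jAQ_j .$$
The last part contributes $O(\delta_N)$ to $T_2(h,h)$ and is dropped. The operators $A_0$ and $A_1$ have bounded norms and ranks at most $2m_i$ and $4m_j$. Moreover,
$$\|A_1h\|_\lambda^4\le Cm_i^{-4a}\le C\delta_N^2\log^{4a}N .$$

Fix $0<\kappa<a/(2a+1)$. After division by a constant, apply Lemma 3.3(a) to $A_0$. If $a>1/4$, then $m_j\le N^{1-c}$, and we apply Lemma 3.3(a) to $A_1$ as well. If $a\le1/4$, then $m_j\ge N$ for large $N$, and we apply Lemma 3.3(b) to $A_1$. Only this last case uses a third stage.

In both cases $T_2(h,h)$ is estimated with exposure $CN$ and mean squared error at most $C(\delta_N^2+N^{-1-c})$.

**Step 4. The linear term.** Steps 1–3 use exposure at most $C_1N$. At the second stage spend $n'=n-C_1N$ on the statistic in (3), with
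$$\nu=\Phi'(\widehat S),\qquad w=(\max(\widehat S,0)+r)^{1/2},$$
and subtract $\int\widehat S\,d\nu$. We have $S\le w^2\le S+2r$, and the total variation of $\nu-\Phi'(S)$ is at most $Cr^{\min(s-1,1)}$. Thus we obtain an unbiased estimate of $\Phi'(\widehat S)h$ with variance $(\sigma^2(S)+o(1))/n'$, uniformly in $S$.

Substitute the three estimates into (15) and truncate. Minkowski's inequality gives, now without conditioning,
$$\big(E(\Phi_n-\Phi(S))^2\big)^{1/2}\le\frac{\sigma(S)+o(1)}{\sqrt{n-C_1N}}+C(\delta_N+r_N^s+N^{-1/2-c}). \tag{17}$$
The choice $N=n/(2C_1)$ proves (i).

For (ii) take $N=n/\log^{1/4}n$. Since $sa/(2a+1)>1/2$, we have $r_N^s=o(n^{-1/2})$. The same holds for $\delta_N$ if $a>1/4$. If $a=1/4$, then $\delta_N\asymp n^{-1/2}\log^{-1/8}n$. So (17) implies (2).

Finally, the integrand in the linear statistic is $O(1/(n\sqrt r))=o(n^{-1/2})$. The central limit theorem for Poisson integrals gives the asymptotic normality. □

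## 4. Lower bounds for the risks

### 4.1. Sequential designs

**Theorem 4.1.** *Let $\beta>0$ and $s>1$. For large $n$,*
$$\sup_{\|\Phi\|_s\le1}R_n(\Phi)\ge c\big(n^{-1/2}+\delta_n+n^{-s\beta/(2\beta+d)}\big).$$

**Proof.** The first term follows from Theorem 2.1 for the functional $\int S\,dx$.

For the other two, take $2m$ disjoint equal cubes in $D$ with side of order $m^{-1/d}$. Place in them rescaled copies $\psi_1,\dots,\psi_{2m}$ of a smooth bump with values in $[0,1]$, equal to one at the centre. Put $\omega=m\|\psi_i\|_2^2\asymp1$, where $\|\cdot\|_2$ is the norm of $L_2(dx)$. If $\rho=cm^{-a}$ with small $c$, then all the functions
$$S_\theta=1+\rho\sum_i\theta_i\psi_i,\qquad|\theta_i|\le1,$$
belong to $\Sigma$ and are at least $1/2$.

**Step 1. The term $\delta_n$.** The functional and the Gaussian prior are modelled on the Forrelation problem [1]. Gaussian interpolation was used for that problem in [2], and analogues of (19) for decision trees are in [8, 20].

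Let $m$ be a power of two, and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. With $e_i=\psi_i/\|\psi_i\|_2$, put
$$\Phi(f)=\sum_{i,j\le m}H_{ij}\langle f-1,e_i\rangle\langle f-1,e_{m+j}\rangle .$$
This quadratic form in $f-1$ is bounded in $L_2$, so $\|\Phi\|_s\le C$. Also $|\Phi(S_\theta)|\le\omega\rho^2$, and we may assume that the estimate satisfies the same bound.

For $0\le u\le1$, let $z\in\mathbb R^{2m}$ be a centred Gaussian vector whose two halves are standard and have cross-covariance $uH$. Put $\theta_i=\sin z_i$. Since $E\theta_i\theta_{m+j}=e^{-1}\sinh(uH_{ij})$, the prior mean of $\Phi(S_\theta)$ is zero for $u=0$ and at least $\omega\rho^2/e$ for $u=1$.

Let $F(z)=E_{S_\theta}\Phi_n$. By (4), the log-likelihood is a sum of functions of the separate $z_i$. Its derivative in $z_i$ is
$$M_i=M(\rho\cos z_i\,\psi_i/S_\theta).$$
Hence $\partial_i\partial_{m+j}F=E_{S_\theta}\Phi_nM_iM_{m+j}$. The Gaussian interpolation formula gives
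$$\Big|\frac d{du}EF(z)\Big|=\Big|\sum_{i,j}H_{ij}E\,\partial_i\partial_{m+j}F(z)\Big|\le\omega\rho^2\sup_zE_{S_\theta}|Y|, \tag{18}$$
where $Y=\sum_{i,j}H_{ij}M_iM_{m+j}$.

Fix $z$. The martingales $M_i(t)$ have no common jumps, and $\sum_i\langle M_i\rangle\le2n\rho^2$. Integration by parts gives
$$Y=\sum_{i\le2m}\int Z_i(t-)\,dM_i(t),$$
where, for $i,j\le m$,
$$Z_i=\sum_jH_{ij}M_{m+j},\qquad Z_{m+j}=\sum_iH_{ij}M_i .$$
The bumps have disjoint supports, so each $Z_i(t)$ equals $M_t(g_i)$ for a function with $\|g_i\|\le2\rho/\sqrt m$. If $\log m\le n$, then (5) and a union bound give
$$E\max_i\sup_tZ_i(t)^2\le Cn\rho^2m^{-1}\log m .$$
The $M_i$ are orthogonal, and therefore, for every design,
$$EY^2=E\sum_i\int Z_i(t-)^2\,d\langle M_i\rangle_t\le Cn^2\rho^4m^{-1}\log m. \tag{19}$$

Choose $m\asymp(n^2\log n)^{1/(4a+1)}$ so that the right side is at most $1/36$. By (18), the prior mean of $F$ changes by at most $\omega\rho^2/6$ between $u=0$ and $u=1$. Since $1/6<1/e$, the bias at some $S_\theta$ is at least $c\rho^2\asymp\delta_n$.

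**Step 2. The last term.** We use a sum of smooth bumps in $L_2$, as in [15, 13]. The design may depend on the functional, so we place the bumps on a code whose low-order correlations vanish.

There is $c_1\in(0,1)$ such that, for large $m$, there are disjoint sets $\mathcal V_+,\mathcal V_-\subset\{-1,1\}^m$ with two properties:

- Distinct points of their union differ in at least $c_1m$ places.
- On each of the two sets, the average of $\prod_{i\in I}\theta_i$ is zero whenever $0<|I|<c_1m$.

To see this, identify the cube with $\mathbb F_2^m$ and take $\lfloor m/2\rfloor$ independent uniform vectors. Let $\mathcal V_+$ be the span of all but the last, and let $\mathcal V_-$ be its shift by the last. Choose $c_1$ so that at most $2^{m/4}$ vectors have weight below $c_1m$. The probability that a nontrivial combination has such a weight is $O(2^{-m/4})$. So is the probability that a nonzero vector of such a weight is orthogonal to $\mathcal V_+$. Outside these two events both properties hold.

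Use only the first $m$ functions $\psi_i$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. Put
$$\Psi_m(f)=\rho^s\sum_{\theta\in\mathcal V_+}\chi\Big(\frac{\|f-S_\theta\|_2^2}{c_1\omega\rho^2}\Big). \tag{20}$$
The summands have disjoint supports, and the derivative of order $q$ is $O(\rho^{s-q})$. Hence $\|\Psi_m\|_s\le C$. The value $\Psi_m(S_\theta)$ is $\rho^s$ on $\mathcal V_+$ and zero on $\mathcal V_-$, and $\Psi_m'(S_\theta)=0$ on both sets.

By (4),
$$p_{S_\theta}=p_*\prod_i(1+\theta_i\tanh w_i),\qquad w_i=\int\operatorname{artanh}(\rho\psi_i)\,dX-\rho\int\psi_i\,d\mu ,$$
where the probability density $p_*$ is the average of $p_{S_\theta}$ over the whole cube. Under any $S_\theta$,
$$w_i=M(\operatorname{artanh}(\rho\psi_i))+O\Big(\rho^2\int\psi_i\,d\mu\Big).$$
By the Cauchy–Schwarz inequality, $E\sum_i|w_i|\le C(\sqrt{mn\rho^2}+n\rho^2)$. Choose $m\asymp n^{1/(2a+1)}$ so large that the event $\mathcal A=\{\sum|w_i|\le c_1m/4\}$ has probability at least $3/4$ for every $\theta$ and every design.

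Let $p_\pm$ be the averages of $p_{S_\theta}$ over $\mathcal V_\pm$. Expanding the product, we find that on $\mathcal A$
$$|p_+-p_-|\le2p_*\sum_{|I|\ge c_1m}\prod_{i\in I}|w_i|\le2p_*\,2^{-c_1m}\prod_i(1+2|w_i|)\le2p_*\Big(\frac{\sqrt e}2\Big)^{c_1m}.$$
Thus $\int\min(p_+,p_-)\ge1/2$ for large $n$. Consequently, for every design and estimate,
$$\max_{\theta\in\mathcal V_+\cup\mathcal V_-}E(\Phi_n-\Psi_m(S_\theta))^2\ge\rho^{2s}/8\ge cn^{-2sa/(2a+1)}. \tag{21}$$
This proves the theorem. □

**Theorem 4.2.** *Let $\beta>0$ and $s>1$. Every $\Phi\in\mathcal C^s$ admits designs and estimates satisfying (2) if and only if*
$$\beta\ge\frac d4\qquad\text{and}\qquad s>1+\frac d{2\beta}.$$

**Proof.** Sufficiency is Theorem 3.4(ii).

Let $s\le1+d/(2\beta)$. The support of (20) and the points $S_\theta$ lie in the shell
$$\tfrac12\sqrt\omega\,\rho\le\|f-1\|_2\le\tfrac32\sqrt\omega\,\rho .$$
Choose $n_1,n_2,\dots$ growing so fast that the corresponding shells are disjoint, and let $\Phi$ be the sum of the functionals (20). The series and its derivatives up to order $k$ converge uniformly. At any two points at most two of the summands have nonzero derivatives, so $\Phi\in\mathcal C^s$. At the points appearing in (21) we have $\sigma(S_\theta)=0$, while the largest mean squared error is at least $c/n_j$. This excludes (2).

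Now let $\beta<d/4$, and suppose that $\sup_n\sqrt nR_n(\Phi)<\infty$ for every $\Phi\in\mathcal C^s$. Each $R_n$ is continuous on $\mathcal C^s$. By Baire's theorem, the supremum is bounded on some ball. Moreover,
$$R_n(t\Phi)=|t|R_n(\Phi),\qquad R_{2n}(\Phi-\Psi)\le R_n(\Phi)+R_n(\Psi).$$
Hence $R_{2n}\le Cn^{-1/2}$ on the unit ball. This contradicts Theorem 4.1, since $\sqrt n\,\delta_n\to\infty$. □

### 4.2. Designs with one stage

For any $\Phi\in\mathcal C^s$, the truncated plug-in estimate $\Phi(\widehat S)$ uses one stage and has error $O(r_n)$. In general no better power of $n$ is possible with one stage.

**Theorem 4.3.** *For every $\beta>0$ there is a functional $\Phi$, belonging to $\mathcal C^s$ for all $s$, such that for large $n$, every one-stage design, possibly randomized, and every estimate,*
$$\sup_{S\in\Sigma}\big(E(\Phi_n-\Phi(S))^2\big)^{1/2}\ge c\,n^{-\beta/(2\beta+d)}e^{-C\sqrt{\log n}} .$$

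**Proof.** For each $j\ge1$, take $j$ disjoint cubes with side of order $j^{-1/d}$ in the left half of $D$, with centres $y_{j,i}$. In the right half take $2^j$ disjoint cubes with side of order $2^{-j/d}$ and centres $x_{j,z}$, $z\in\{0,1\}^j$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. With a small $c_2>0$, put
$$\pi_{j,i}(f)=\chi\Big(\frac{f(y_{j,i})-1}{c_2j^{-a}}\Big),\qquad F_j(f)=\sum_zf(x_{j,z})\prod_i\pi_{j,i}(f)^{z_i}(1-\pi_{j,i}(f))^{1-z_i}.$$
The products form a probability vector indexed by $z$. Each of its partial derivatives of order $q$ in the variables $\pi_{j,i}$ has $\ell_1$ norm at most $2^q$. Hence $\|F_j^{(q)}\|\le C_qj^{q(1+a)}$ on $U$, and $\Phi=\sum_je^{-\sqrt j}F_j$ belongs to every $\mathcal C^s$.

Choose $j$ with $2^{j(2a+1)}\asymp n$. For a one-stage design, there is $z$ such that the cube with centre $x_{j,z}$ has expected exposure at most $n2^{-j}$.

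Let $S_0$ equal one plus bumps of heights $c_2j^{-a}z_i$ at the points $y_{j,i}$. Obtain $S_1$ by adding a bump of height $c_22^{-ja}$ at $x_{j,z}$. Both functions are in $\Sigma$. The Kullback–Leibler divergence between the two laws of the observations is at most $Cn2^{-j(2a+1)}\le C$.

The added bump changes none of the weights, so it decreases none of the terms of $\Phi$. It increases $F_j$ by $c_22^{-ja}$. Therefore
$$\Phi(S_1)-\Phi(S_0)\ge c_2e^{-\sqrt j}2^{-ja},$$
and the two-point bound gives the result. □

## 5. Concluding remarks

1. The functionals in the proof of Theorem 4.1, and the sum of the functionals (20), are smooth in $L_2$. Thus the condition $\gamma>1/(2\beta)$ of Theorem 1.1 is necessary for uniform efficiency over that class of functionals, whatever design is used.

2. Our exposures may have atoms, but bounded densities would do as well. Spread the exposure assigned to each point uniformly over a small neighbourhood, and return the observed points by the reverse Markov kernel. This replaces $S$ by a local average $\bar S$. The law of the observations changes by at most $n\|\bar S-S\|$ in total variation, which can be made arbitrarily small uniformly on $\Sigma$. Our estimates are bounded, so Theorem 3.4 remains valid.

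3. Theorems 3.4 and 4.1 give the exact order when
$$\frac{s\beta}{2\beta+d}>\min\Big(\frac12,\frac{4\beta}{4\beta+d}\Big).$$
In the remaining cases they give the exact power of $n$, and we have not determined the logarithmic factor. We also do not know whether the third stage is necessary for $\beta\le d/4$.
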